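# Sharp Rank–Growth Trade-offs for Two-Sided Context-Aware Low-Rank Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

The COALA method of Parkina and Rakhuba minimizes $\|(W-W')X\|$ over matrices of rank $r$ with an inversion-free formula. Its residual $W-W'$ never exceeds $W$ in norm, however ill-conditioned $X$ is. We determine how far this property extends to the two-sided objective $\|L(W-W')X\|$, for which the known closed form uses inverses.

Let $L$ have condition number at most $\kappa$, and allow rank $qr$. We ask for an error within a factor $C$ of the rank-$r$ optimum and a residual within a factor $C$ of $\|W\|$. In the spectral norm, the smallest $C$ that can always be achieved is exactly $(1+Z_q)/(1-Z_q)$, where $Z_q$ is the Zolotarev number of $[-\kappa,-1]$ and $[1,\kappa]$. An explicit QR-based algorithm attains this constant in every unitarily invariant norm. For orthogonal projections of $W$, the form used by COALA, the best worst-case spectral error ratio is exactly $(\kappa^{1/q}+\kappa^{-1/q})/2$. In the Frobenius norm, any fixed $C>1$ requires worst-case rank $\Theta(r\log\kappa)$ as $\kappa\to\infty$.

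## 1 Introduction

Context-aware compression replaces a weight matrix $W\in\mathbb R^{m\times n}$ by a low-rank matrix $W'$ that acts similarly on calibration inputs $X\in\mathbb R^{n\times k}$. The classical solution inverts a square root of $XX^\top$. Parkina and Rakhuba [1] showed that this step is unnecessary: the matrix $U_rU_r^\top W$, with $U_r$ taken from the SVD of $WX$, is optimal for every $X$.

Their starting point is a closed form for general Kronecker weights [1, Appendix A], [2]. It solves
$$
\min_{\operatorname{rank}(W')\le r}\|L(W-W')X\|_F, \tag{1}
$$
where $L$ describes the sensitivity of the network to the output of the layer. This is also the objective of recent Fisher-weighted methods [5, 6]. The inversion-free formula covers the case $L=I$. Trying to extend it raises three questions.

**Growth.** A formula built from $W$ and a bounded number of orthogonal factors keeps $\|W-W'\|$ comparable to $\|W\|$. This norm controls the behavior of the layer away from the calibration data. It also controls the rounding error when the residual is stored, as in adapter initialization. Does (1) always have a nearly optimal solution with this property?

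**Additional rank.** If it does not, how much additional rank restores the property?

**Regularization.** Two-sided methods damp their weights before inverting them, and COALA adds a penalty on $\|W-W'\|_F$. Can a good choice of the parameter remove the difficulty?

Let $\kappa$ bound the condition number of $L$, and let $X$ be arbitrary. All our bounds concern the worst case over instances of all sizes. Our contributions are as follows.

- We find the exact best common bound on the error ratio and the growth at every rank budget, in the spectral norm (Theorem 1). For large $\kappa$ and small $\varepsilon$, the bound $1+\varepsilon$ costs a rank factor of $(1+o(1))\pi^{-2}\log\kappa\,\log(1/\varepsilon)$. We give an algorithm that attains the bound.
- We find the exact spectral error ratio of the best orthogonal projection of $W$ (Theorem 2). For small $\varepsilon$, ratio $1+\varepsilon$ now costs a rank factor of about $\log\kappa/\sqrt{2\varepsilon}$.
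- We show that at rank $qr$ the product of the error ratio and the growth must be of order $\kappa^{1/q}$, and that this order is attainable (Theorem 3). The bounds match within a factor $36$ in the spectral norm and $36(q+1)$ in the Frobenius norm. The lower bounds hold for every $W'$, so no regularization avoids them.

## 2 Related Work

Problem (1) has a closed-form solution in terms of inverses or pseudoinverses of the weights [2, 3]. SVD-LLM [4] uses its one-sided version, and GFWSVD [5] and IO-SVD [6] use the two-sided one. The authors of [5] report singular Kronecker factors that have to be regularized, and [6] works with damped estimates. COALA [1] removes the inversion when $L=I$. We know of no earlier result that determines how large nearly optimal solutions of (1) must be at a given rank.

Our tools come from rational approximation. Zolotarev numbers bound the singular values of matrices with displacement structure [7] and govern the approximation of resolvent families by rational Krylov spaces [8]. The evaluation of Zolotarev's approximation to the polar factor through stacked QR decompositions is due to Nakatsukasa and Freund [9]. Bernstein and Van Loan [10] showed that a rational function of degree $q$ turns a rank-one update into an update of rank at most $q$; see [11] for block updates and the sign function. Our algorithm combines the last two ideas.

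The lower bound of Theorem 1 uses interpolation of quadratic norms [12] and the total positivity of Cauchy matrices. Theorem 2 extends the matrix Kantorovich inequality [13] to subspaces that may be enlarged. Its upper bound splits the spectrum into bands, as in the proof of the Weyl–von Neumann theorem. The instance in Theorem 3 adapts the familiar example of a semiseparable matrix with exponentially large generators [14].

## 3 Two-Sided Weighted Low-Rank Approximation

We write $\|\cdot\|$ for a unitarily invariant norm, and $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. Vector norms are Euclidean. Replacing an invertible $L$ by a positive multiple of $(L^\top L)^{1/2}$ does not change the problem. We therefore fix $\kappa>1$ and call $(W,X,L)$ an *instance* if $L$ is symmetric with spectrum in $[1,\kappa]$. The target rank satisfies $1\le r<m$.

Let $U_r$ contain the first $r$ left singular vectors of $LWX$, and put $Q=I-U_rU_r^\top$. The Eckart–Young–Mirsky theorem gives
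$$
\operatorname{opt}_r:=\min_{\operatorname{rank}(W')\le r}\|L(W-W')X\|=\|QLWX\|,
$$
with the minimum attained at $L^{-1}U_rU_r^\top LW$.

**Definition 1.** Let $a,g\ge1$. A matrix $W'$, of any rank, is an *$(a,g)$-approximation* in the norm $\|\cdot\|$ if
$$
\|L(W-W')X\|\le a\cdot\operatorname{opt}_r\qquad\text{and}\qquad\|W-W'\|\le g\,\|W\|.
$$
We call $a$ the error ratio and $g$ the growth.

For $L=I$, COALA returns a $(1,1)$-approximation of rank at most $r$. In general, the next two propositions reduce the problem to finding one matrix that is bounded in two norms.

**Proposition 1.** *Suppose that $EL^{-1}U_r=0$, $\|LEL^{-1}\|_2\le a$ and $\|E\|_2\le g$. Then $W'=(I-E)W$ is an $(a,g)$-approximation in every unitarily invariant norm.*

*Proof.* We have $W-W'=EW$. Since $LEL^{-1}$ annihilates $U_r$, we also have $LEWX=(LEL^{-1})\,QLWX$. ∎

**Proposition 2.** *Let $V\in\mathbb R^{m\times r}$, $W=I_m$ and $X_t=[\,L^{-1}\;\;tV\,]$. Suppose that for every integer $t\ge1$ the instance $(W,X_t,L)$ has a singular $(a,g)$-approximation $W'_t$ in the spectral norm. Then there is a matrix $E$ with eigenvalue $1$ such that*
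$$
EV=0,\qquad\|LEL^{-1}\|_2\le a,\qquad\|E\|_2\le g.
$$
*If every $W'_t$ is an orthogonal projector, then so is $E$.*

*Proof.* The $(r+1)$-st singular value of $LWX_t=[\,I\;\;tLV\,]$ is $1$, so $\operatorname{opt}_r=1$. Hence $E_t=I-W_t'$ satisfies
$$
\|E_t\|_2\le g,\qquad\|LE_tL^{-1}\|_2\le a,\qquad\|LE_tV\|_2\le a/t,\qquad\det(I-E_t)=0.
$$
Take $E$ to be the limit of a convergent subsequence. ∎

## 4 Optimal Bounded Solution

For an integer $q\ge1$, define the Zolotarev number and our constant by
$$
Z_q=\inf_{\psi}\frac{\sup_{[1,\kappa]}|\psi|}{\inf_{[-\kappa,-1]}|\psi|},\qquad C_q=\frac{1+Z_q}{1-Z_q}.
$$
Here $\psi$ ranges over rational functions whose numerator and denominator have degree at most $q$.

Appendix A recalls the construction of numbers $c_j,\mu_j>0$ such that
$$
\varphi(\lambda)=\sum_{j=1}^q\frac{c_j\lambda}{\lambda^2+\mu_j}
\quad\text{satisfies}\quad
0\le\varphi\le1\ \text{on }[0,\infty),\qquad\varphi\ge C_q^{-1}\ \text{on }[1,\kappa]. \tag{2}
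$$
For a square matrix $M$ we set $\varphi(M)=\sum_jc_jM(M^\top M+\mu_jI)^{-1}$. This applies $\varphi$ to the singular values of $M$, so $\|\varphi(M)\|_2\le1$.

The polar factor of $QL$, taken as a partial isometry, satisfies Proposition 1 with $a=g=1$. However, it gives no control of the rank. We replace it by $\varphi(L)^{-1}\varphi(QL)$, which differs from the identity by a matrix of rank at most $qr$. Algorithm 1 computes the resulting factors, with $\gamma_j=c_j/\sqrt{\mu_j}$.

> **Algorithm 1: A bounded solution to the two-sided problem**
>
> **Require:** an instance $(W,X,L)$ and integers $r,q$.
>
> **Ensure:** $A\in\mathbb R^{m\times qr}$ and $B\in\mathbb R^{qr\times n}$, with $W'=AB$.
>
> 1. **Compute** $U_r$ from the SVD of $LWR^\top$, where $R$ is the triangular factor of $X^\top$, as in [1].
> 2. **For** $j=1,\dots,q$, compute the thin QR decomposition $\begin{bmatrix}L\\ \sqrt{\mu_j}\,I\end{bmatrix}=\begin{bmatrix}F_j\\H_j\end{bmatrix}R_j$ and an orthonormal basis $Y_j$ of the range of $H_j^\top U_r$.
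> 3. **Set** $\Phi=\sum_j\gamma_jH_jF_j^\top$.
> 4. **Return** $A$ with column blocks $\gamma_j\Phi^{-1}H_jY_j$ and $B$ with row blocks $Y_j^\top F_j^\top W$.

**Proposition 3.** *The output of Algorithm 1 is a $(C_q,C_q)$-approximation in every unitarily invariant norm. The condition number of $\Phi$ is at most $C_q$.*

*Proof.* Put $M=QL$, so that
$$
LM=M^\top M=L^2-LU_rU_r^\top L.
$$
Fix $j$, drop it from the notation, and let $G=L^2+\mu I=R_j^\top R_j$. From $F=LR_j^{-1}$ and $H=\sqrt\mu R_j^{-1}$ we obtain $HF^\top=\sqrt\mu\,G^{-1}L$ and $HH^\top=\mu G^{-1}$. Thus $\Phi=\varphi(L)$, and (2) gives $C_q^{-1}I\preceq\Phi\preceq I$. Moreover,
$$
HYY^\top F^\top=\sqrt\mu\;G^{-1}U_r(U_r^\top G^{-1}U_r)^{-1}U_r^\top G^{-1}L.
$$
The Woodbury formula and the identity $I-U_r^\top LG^{-1}LU_r=\mu U_r^\top G^{-1}U_r$ yield
$$
\begin{aligned}
L\left[LG^{-1}-M(M^\top M+\mu I)^{-1}\right]
&=\mu\left[(M^\top M+\mu I)^{-1}-G^{-1}\right]\\
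&=LG^{-1}U_r(U_r^\top G^{-1}U_r)^{-1}U_r^\top G^{-1}L.
\end{aligned}
$$
Cancel $L$, multiply by $c_j$ and sum over $j$. This gives
$$
\Phi-\varphi(M)=\sum_j\gamma_jH_jY_jY_j^\top F_j^\top .
$$
Hence $AB=(I-E)W$ with $E=\Phi^{-1}\varphi(M)$.

We now check the conditions of Proposition 1. First, $\|E\|_2\le C_q$. Second, $ML^{-1}U_r=0$ implies $EL^{-1}U_r=0$. Finally, $LM=M^\top M$ implies $L\varphi(M)=\varphi(M)^\top M$. Since $\Phi$ commutes with $L$,
$$
LEL^{-1}=\Phi^{-1}\varphi(M)^\top Q,
$$
which has spectral norm at most $C_q$. ∎

The algorithm forms no Gram matrix and inverts only $\Phi$. Its factors are also bounded. Indeed, $\gamma_j\le2\varphi(\sqrt{\mu_j})\le2$, so each block of $A$ has spectral norm at most $2C_q$, and each block of $B$ at most $\|W\|_2$. For $L=I$, the product $AB$ is the COALA solution.

### 4.1 Optimality

The constant $C_q$ cannot be improved by any choice of $W'$, even if the rank is raised to $(q+1)r-1$.

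**Theorem 1.** *Let $q,r\ge1$ and $\kappa>1$.*

1. *Every instance has a matrix of rank at most $qr$ that is a $(C_q,C_q)$-approximation in every unitarily invariant norm.*
2. *For every $1\le C<C_q$ there is an instance with $W=I_{(q+1)r}$ on which every $(C,C)$-approximation in the spectral norm has rank $(q+1)r$.*

*Proof.* Part 1 is Proposition 3. For part 2, see Appendix B. ∎

### 4.2 Required Rank

The standard estimates for $Z_q$, recalled in Appendix A, give
$$
C_1=\tfrac12\left(\kappa^{1/2}+\kappa^{-1/2}\right),\qquad
C_{2q}=\tfrac12\left(C_q^{1/2}+C_q^{-1/2}\right),\qquad
\tfrac14\kappa^{1/(2q)}\le C_q\le(4\kappa)^{1/(2q)}. \tag{3}
$$
They also determine the rank needed to approach the one-sided guarantee.

**Corollary 1.** *Let $0<\varepsilon\le1$. The smallest rank that always suffices for a $(1+\varepsilon,1+\varepsilon)$-approximation in the spectral norm is $q_*r$, for an integer $q_*$ satisfying*
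$$
\frac{\log\kappa\,\log(2/\varepsilon)}{\pi^2}\le q_*\le\left\lceil\frac{\log(4\kappa)\log(12/\varepsilon)}{\pi^2}\right\rceil .
$$

*Proof.* By Theorem 1, $q_*$ is the least $q\ge1$ with $C_q\le1+\varepsilon$, that is, with $Z_q\le\varepsilon/(2+\varepsilon)$. This threshold lies between $\varepsilon/3$ and $\varepsilon/2$. Apply the bounds (5) of Appendix A. ∎

## 5 Limits of the Projection Formula

One may insist on the form $W'=PW$ used in [1], where $P$ is an orthogonal projector. The growth is then at most $1$, and only the error ratio is in question. Put
$$
K_q=\tfrac12\left(\kappa^{1/q}+\kappa^{-1/q}\right).
$$

**Theorem 2.** *Let $q,r\ge1$ and $\kappa>1$.*

1. *For every instance there is an orthogonal projector $P$ of rank at most $qr$ such that $PW$ is a $(K_q,1)$-approximation in every unitarily invariant norm.*
2. *For every $1\le a<K_q$ there is an instance with $W=I_{(q+1)r}$ on which every orthogonal projector $P\ne I$ has $\|L(W-PW)X\|_2>a\cdot\operatorname{opt}_r$, with $\operatorname{opt}_r$ taken in the spectral norm.*

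*Proof.* See Appendix C. ∎

Thus spectral error ratio $1+\varepsilon$ can be guaranteed exactly when $q\ge\log\kappa/\operatorname{arcosh}(1+\varepsilon)$. For small $\varepsilon$, this is about $\log\kappa/\sqrt{2\varepsilon}$. By Corollary 1, allowing growth $1+\varepsilon$ and general factors replaces $\varepsilon^{-1/2}$ by $\log(1/\varepsilon)$. Table 1 compares the two constants.

| Rank | $r$ | $2r$ | $4r$ | $8r$ |
|---|---|---|---|---|
| $K_q$: error ratio of projections | 5000 | 50.0 | 5.05 | 1.739 |
| $C_q$: error ratio and growth of Algorithm 1 | 50.0 | 3.61 | 1.213 | 1.005 |

*Table 1: Worst-case spectral constants for $\kappa=10^4$, evaluated from the formulas.*

## 6 Two-Sided Approximation with Regularization

Regularization accepts a larger error in exchange for a smaller residual. The following theorem describes the best possible exchange. It covers the Frobenius norm, and its lower bound needs no worse conditioning of $X$ than of $L$.

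**Theorem 3.** *Let $a,g\ge1$, let $\kappa>1$, and let $p,q,r\ge1$ be integers.*

1. *If $ag\ge\kappa^{1/q}$, every instance has a matrix of rank at most $qr$ that is an $(a,g)$-approximation in every unitarily invariant norm.*
2. *Suppose that $\eta:=ag\,\kappa^{-1/p}<1/36$. There is an instance with $m=n=k=(p+1)r$, in which $L$ and $X$ both have condition number $\kappa$, with the following properties. Every $(a,g)$-approximation in the spectral norm has rank $m$. Every $(a,g)$-approximation in the Frobenius norm has rank at least $(1-36\eta)m$.*

*Proof.* See Appendix D. ∎

**Corollary 2.** *The following statements hold in the Frobenius norm.*

1. *If rank $qr$ always suffices for an $(a,g)$-approximation, then $ag\ge\kappa^{1/q}/(36(q+1))$.*
2. *If $ag>1$ and $\kappa\ge72ag$, the smallest rank that always suffices lies between*
$$
\frac{r\log\kappa}{2\log(72ag)}\qquad\text{and}\qquad r\left\lceil\frac{\log\kappa}{\log(ag)}\right\rceil .
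$$
3. *For all $a,g\ge1$ and $m\ge2$, and all sufficiently large $\kappa$, there is an $m\times m$ instance with $r=1$ on which every $(a,g)$-approximation is invertible.*

*Proof.* For part 1, take $p=q$. If $\eta<1/(36(q+1))$, the required rank exceeds $qr$.

For part 2, take $p=\lfloor\log\kappa/\log(72ag)\rfloor$. Then $\eta\le1/72$, and the rank is at least $(p+1)r/2$. The upper bound is the first part of Theorem 3.

For part 3, take $p=m-1$ and $\kappa$ so large that $\eta<1/(36m)$. ∎

**Can a longer inversion-free formula help?** Consider an expression $W'=\sum_{i=1}^sA_iWB_i$ with $\|A_i\|_2,\|B_i\|_2\le1$. The factors may depend on the data in any way, for example through QR and singular value decompositions. Such an expression has growth at most $s+1$. If it always has rank at most $qr$ and Frobenius error ratio $a$, then
$$
a(s+1)\ge\frac{\kappa^{1/q}}{36(q+1)}.
$$
Hence no formula of this kind has length, error ratio and rank factor all independent of $\kappa$.

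## 7 Limitations

The constants $C_q$ and $K_q$ are proved optimal in the spectral norm. In the Frobenius norm they are upper bounds, and Theorem 3 gives the exponent of $\kappa$ but not the exact constant. The lower bounds are worst-case statements, and we have not measured the growth on trained networks. Our analysis is in exact arithmetic and does not include a rounding error analysis of Algorithm 1.

## 8 Conclusion

With a one-sided weight, optimal error and a bounded residual are available together at the target rank. With two-sided weights, keeping both within constant factors costs a worst-case rank factor logarithmic in the condition number. In the spectral norm, this cost is given exactly by a Zolotarev number and is attained by a QR-based algorithm. Beyond Kronecker weights the cost can be polynomial, as Appendix E shows.

## References

[1] U. Parkina and M. Rakhuba. COALA: Numerically stable and efficient framework for context-aware low-rank approximation. NeurIPS, 2025. arXiv:2507.07580.

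[2] J. H. Manton, R. Mahony, and Y. Hua. The geometry of weighted low-rank approximations. *IEEE Trans. Signal Process.* 51, 2003.

[3] S. Friedland and A. Torokhti. Generalized rank-constrained matrix approximations. *SIAM J. Matrix Anal. Appl.* 29, 2007.

[4] X. Wang, Y. Zheng, Z. Wan, and M. Zhang. SVD-LLM: Truncation-aware singular value decomposition for large language model compression. arXiv:2403.07378.

[5] V. Chekalina, D. Moskovskiy, T. Matveeva, A. Kuznetsov, and E. Frolov. Scalable Kronecker-factored Fisher approximation for neural network parameter sensitivity. ICML, 2026. arXiv:2505.17974.

[6] A. Abbasi, C. Thrash, H. Qin, H. Pirsiavash, and S. Kolouri. IO-SVD: Input-output whitened SVD for adaptive-rank LLM compression. arXiv:2605.15626.

[7] B. Beckermann and A. Townsend. On the singular values of matrices with displacement structure. *SIAM J. Matrix Anal. Appl.* 38, 2017. arXiv:1609.09494.

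[8] V. Druskin, L. Knizhnerman, and M. Zaslavsky. Solution of large scale evolutionary problems using rational Krylov subspaces with optimized shifts. *SIAM J. Sci. Comput.* 31, 2009.

[9] Y. Nakatsukasa and R. W. Freund. Computing fundamental matrix decompositions accurately via the matrix sign function in two iterations: The power of Zolotarev's functions. *SIAM Rev.* 58, 2016.

[10] D. S. Bernstein and C. F. Van Loan. Rational matrix functions and rank-1 updates. *SIAM J. Matrix Anal. Appl.* 22, 2000.

[11] B. Beckermann, A. Cortinovis, D. Kressner, and M. Schweitzer. Low-rank updates of matrix functions II: Rational Krylov methods. *SIAM J. Numer. Anal.* 59, 2021. arXiv:2008.11501.

[12] W. F. Donoghue. The interpolation of quadratic norms. *Acta Math.* 118, 1967.

[13] A. W. Marshall and I. Olkin. Matrix versions of the Cauchy and Kantorovich inequalities. *Aequationes Math.* 40, 1990.

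[14] R. Vandebril, M. Van Barel, and N. Mastronardi. *Matrix Computations and Semiseparable Matrices*, Vol. I. Johns Hopkins University Press, 2008.

[15] E. Wachspress. *The ADI Model Problem*. Springer, 2013.

[16] G. D. Anderson, M. K. Vamanamurthy, and M. Vuorinen. *Conformal Invariants, Inequalities, and Quasiconformal Maps*. Wiley, 1997.

## A Basics of Zolotarev Functions

**Theorem 4 (Zolotarev; see [7, Section 3] and [15]).** *We have $0<Z_q<1$. There are numbers $\xi_1,\dots,\xi_q\in(1,\kappa)$ and points $1=\lambda_0<\dots<\lambda_q=\kappa$ such that*
$$
b(\lambda)=\prod_{j=1}^q\frac{\xi_j-\lambda}{\xi_j+\lambda}
$$
*satisfies $|b|\le\sqrt{Z_q}$ on $[1,\kappa]$ and $b(\lambda_i)=(-1)^i\sqrt{Z_q}$.*

Explicitly, $\xi_j=\kappa\operatorname{dn}\bigl((2j-1)\mathbf K/(2q)\bigr)$, where the Jacobi function $\operatorname{dn}$ and the complete elliptic integral $\mathbf K$ have modulus $\sqrt{1-\kappa^{-2}}$.

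Let $\mathsf m$ denote the Grötzsch ring function. By [7, (3.5)],
$$
\mathsf m(Z_q)=\frac{\pi^2q}{\mathsf m(1/\kappa)}. \tag{4}
$$
For $0<x<1$ we have the standard relations [16, Chapter 5]
$$
\log\frac1x\le\mathsf m(x)\le\log\frac4x,\qquad
\mathsf m(x)\,\mathsf m\Bigl(\frac{1-x}{1+x}\Bigr)=\frac{\pi^2}2,\qquad
\mathsf m\Bigl(\frac{2\sqrt x}{1+x}\Bigr)=\frac{\mathsf m(x)}2 .
$$
Together with (4), they give $\mathsf m(1/C_q)=\mathsf m(1/\kappa)/(2q)$, the relations (3), and
$$
e^{-\pi^2q/\log\kappa}\le Z_q\le4e^{-\pi^2q/\log(4\kappa)}. \tag{5}
$$

Put $h(\lambda)=\prod_j(\xi_j+\lambda)$ and define polynomials $f$ and $d$ by
$$
f(\lambda^2)=h(\lambda)h(-\lambda),\qquad d(\lambda^2)=\tfrac12\left(h(\lambda)^2+h(-\lambda)^2\right).
$$
Both have degree $q$, with leading coefficients $(-1)^q$ and $1$, respectively. The polynomial $d$ is positive on $[0,\infty)$. Set
$$
x_i=\lambda_i^2,\qquad\delta=\frac{2\sqrt{Z_q}}{1+Z_q},\qquad\text{so that}\quad1-\delta^2=C_q^{-2}.
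$$

**Lemma 1.**

1. *The function $\varphi=(1-b^2)/(1+b^2)$ has the form and the properties stated in (2).*
2. *We have $f(x_i)=(-1)^i\delta\,d(x_i)$ for $0\le i\le q$.*
3. *There are $0=s_0<\dots<s_q=1$ such that, with $\ell_j(x)=(1-s_j)x+s_j$, each quotient $(f-(-1)^jd)/\ell_j$ is a polynomial of degree at most $q-1$.*

*Proof.* The bounds in (2) follow from $|b|\le1$ on $[0,\infty)$ and $b^2\le Z_q$ on $[1,\kappa]$. Part 2 follows from $f(\lambda^2)/d(\lambda^2)=2b/(1+b^2)$.

For $\omega\ge0$, put $\vartheta(\omega)=2\sum_j\arctan(\omega/\xi_j)$. This function increases from $0$ to $q\pi$, and
$$
f(-\omega^2)=|h(\mathrm i\omega)|^2,\qquad
d(-\omega^2)=|h(\mathrm i\omega)|^2\cos\vartheta(\omega),\qquad
\varphi(\mathrm i\omega)=\mathrm i\tan\vartheta(\omega).
$$
Thus $d$ has $q$ distinct negative zeros $-\mu_j$, determined by $\vartheta(\sqrt{\mu_j})=(j-\frac12)\pi$. The function $\varphi$ is an odd polynomial of degree at most $2q-1$ divided by $d(\lambda^2)$. It therefore has the expansion in (2). Since
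$$
\sum_j\frac{c_j\omega}{\mu_j-\omega^2}=\tan\vartheta(\omega)
$$
tends to $+\infty$ as $\omega$ increases to $\sqrt{\mu_j}$, every $c_j$ is positive.

For $0\le j<q$, define $t_j$ by $\vartheta(\sqrt{t_j})=j\pi$ and let $s_j=t_j/(1+t_j)$. Then $f-(-1)^jd$ vanishes at $-t_j$, which is the zero of $\ell_j$. For $j=q$ we have $\ell_q=1$, and the leading terms of $f-(-1)^qd$ cancel. ∎

## B Proof of the Lower Bound in Theorem 1

We keep the notation of Appendix A. Indices run from $0$ to $q$. Define
$$
\nu_i=\frac{d(x_i)}{\prod_{l\ne i}|x_i-x_l|},\qquad
N_j=\sum_i\frac{\nu_i}{\ell_j(x_i)},\qquad
T_{ji}=\frac{\nu_i}{N_j\,\ell_j(x_i)}.
$$
The matrix $T$ has positive entries and unit row sums. Before proving the theorem, we compute the row sums of the absolute values of its inverse.

**Lemma 2.** *The matrix $T$ is invertible, and $\sum_j|(T^{-1})_{ij}|=1/\delta$ for every $i$.*

*Proof.* The divided difference of order $q$ annihilates polynomials of degree at most $q-1$. For every such polynomial $\psi$, we therefore have
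$$
\sum_i(-1)^i\nu_i\frac{\psi(x_i)}{d(x_i)}=0.
$$
Take $\psi=(f-(-1)^jd)/\ell_j$. By Lemma 1,
$$
\sum_i(-1)^i\nu_i\,\frac{(-1)^i\delta-(-1)^j}{\ell_j(x_i)}=0,
\qquad\text{that is,}\qquad
\sum_iT_{ji}(-1)^i=(-1)^j\delta. \tag{6}
$$

Cauchy's determinant formula reads
$$
\det\left[\frac1{\ell_j(x_i)}\right]=\frac{\prod_{i<i'}(x_{i'}-x_i)\prod_{j<j'}(s_{j'}-s_j)}{\prod_{i,j}\ell_j(x_i)},
$$
and it applies to every square submatrix. All minors of $T$ are therefore positive. By Cramer's rule, $(T^{-1})_{ij}$ has sign $(-1)^{i+j}$. Multiplying (6) by $T^{-1}$ now gives the claim. ∎

*Proof of Theorem 1, part 2.* Take
$$
L=\operatorname{diag}(\lambda_0,\dots,\lambda_q)\otimes I_r,\qquad V=v\otimes I_r,\qquad v_i=\sqrt{\nu_i/x_i}.
$$
Suppose that the assertion fails for some $C<C_q$. Proposition 2 then provides a matrix $E$ and a vector $w\ne0$ with
$$
Ew=w,\qquad EV=0,\qquad\|E\|_2\le C,\qquad\|LEL^{-1}\|_2\le C.
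$$

The last two conditions say that $EE^\top\preceq C^2I$ and $EL^{-2}E^\top\preceq C^2L^{-2}$. Hence $ES_jE^\top\preceq C^2S_j$ for $S_j=(1-s_j)I+s_jL^{-2}$. Equivalently, $E$ has operator norm at most $C$ with respect to each of the norms
$$
|y|_j^2=y^\top S_j^{-1}y=\sum_i\frac{x_i}{\ell_j(x_i)}\|y_i\|^2,
$$
where $y_i\in\mathbb R^r$ are the blocks of $y$.

Write $w_i=v_iz_i$ and put $\bar z_j=\sum_iT_{ji}z_i$. Then
$$
|w|_j^2=N_j\sum_iT_{ji}\|z_i\|^2,\qquad
|w-V\bar z_j|_j^2=|w|_j^2-N_j\|\bar z_j\|^2.
$$
Choose $j$ to maximize $\|\bar z_j\|$. By Lemma 2, $\|z_i\|\le\|\bar z_j\|/\delta$ for every $i$. It follows that $N_j\|\bar z_j\|^2\ge\delta^2|w|_j^2$. Therefore
$$
|w|_j=|E(w-V\bar z_j)|_j\le C\sqrt{1-\delta^2}\,|w|_j=\frac C{C_q}\,|w|_j,
$$
which contradicts $C<C_q$. ∎

## C Proof of Theorem 2

Put $\beta=\kappa^{1/q}$. We use the following identity twice. If $S$ is positive definite and $Y$ has orthonormal columns, then
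$$
\|SYY^\top S^{-1}\|_2^2=\|G^{1/2}G'G^{1/2}\|_2,\qquad G=Y^\top S^2Y,\quad G'=Y^\top S^{-2}Y. \tag{7}
$$

**Upper bound.** We first recall the matrix Kantorovich inequality. If $S$ has spectrum in $[1,\beta]$, then $S^2+\beta^2S^{-2}\preceq(1+\beta^2)I$. Consequently,
$$
\beta^2G^{1/2}G'G^{1/2}\preceq(1+\beta^2)G-G^2\preceq\tfrac14(1+\beta^2)^2I.
$$
By (7), $\|SYY^\top S^{-1}\|_2\le K_q$. By scaling, this holds whenever the condition number of $S$ is at most $\beta$.

Partition $[1,\kappa]$ into $q$ intervals with endpoint ratio $\beta$. Let $D_1,\dots,D_q$ be the corresponding spectral projectors of $L$, and define
$$
\mathcal S=\sum_{j=1}^q\operatorname{range}(D_jL^{-1}U_r). \tag{8}
$$
This subspace has dimension at most $qr$, contains the range of $L^{-1}U_r$, and is invariant under every $D_j$. Its orthogonal projector $P$ thus commutes with every $D_j$. On the range of each $D_j$, the condition number of $L$ is at most $\beta$. Hence $\|L(I-P)L^{-1}\|_2\le K_q$, and Proposition 1 applies with $E=I-P$.

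**Lower bound.** Let $u=\log\beta$, so that $K_q=\cosh u$. Take
$$
L=\operatorname{diag}(1,\beta,\dots,\beta^q)\otimes I_r,\qquad V=(1,\dots,1)^\top\otimes I_r.
$$
By Proposition 2, it suffices to prove $\|LEL^{-1}\|_2\ge\cosh u$ for every orthogonal projector $E=YY^\top\ne0$ with $EV=0$.

Apply (7) with $S=L$. Let $y$ be a unit eigenvector of $G$, and put $w=Yy$. Then $\|w\|=1$, the blocks of $w$ satisfy $\sum_iw_i=0$, and
$$
\|LEL^{-1}\|_2\ge\|Lw\|\,\|L^{-1}w\|=\sum_{i=0}^q\|w_i\|^2\cosh\bigl(2(iu-s)\bigr),
$$
where $e^{2s}=\|Lw\|/\|L^{-1}w\|$. Set $\alpha_i=iu-s-u/2$ and
$$
\Delta_i=\cosh\bigl(2(iu-s)\bigr)-\cosh u=2\sinh\alpha_i\,\sinh\alpha_{i+1}.
$$
We must show that $\sum_i\Delta_i\|w_i\|^2\ge0$. This is clear if no $\Delta_i$ is negative.

Otherwise, $\alpha_l<0<\alpha_{l+1}$ for one index $l$, and $\Delta_i>0$ for all $i\ne l$. The sum of the reciprocals telescopes:
$$
\sum_{i=0}^q\frac1{\Delta_i}=\frac{\coth\alpha_0-\coth\alpha_{q+1}}{2\sinh u}<0.
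$$
Thus $\sum_{i\ne l}1/\Delta_i<1/|\Delta_l|$. Since $w_l=-\sum_{i\ne l}w_i$, the Cauchy–Schwarz inequality gives
$$
|\Delta_l|\,\|w_l\|^2\le|\Delta_l|\Bigl(\sum_{i\ne l}\frac1{\Delta_i}\Bigr)\sum_{i\ne l}\Delta_i\|w_i\|^2\le\sum_{i\ne l}\Delta_i\|w_i\|^2,
$$
as required. ∎

## D Proof of Theorem 3

**Upper bound.** Let $\beta=\kappa^{1/q}$. Since $a,g\ge1$ and $ag\ge\beta$, there is $\theta\in[0,1]$ with $\beta^\theta\le g$ and $\beta^{1-\theta}\le a$. With $\mathcal S$ from (8), let $P_\theta$ be the orthogonal projector onto $L^\theta\mathcal S$, and put
$$
E=L^{-\theta}(I-P_\theta)L^\theta.
$$
Then $E$ annihilates $\mathcal S$, and $\operatorname{rank}(I-E)\le qr$. The projector $P_\theta$ commutes with every $D_j$. Estimating on each band gives $\|E\|_2\le\beta^\theta$ and $\|LEL^{-1}\|_2\le\beta^{1-\theta}$. Apply Proposition 1.

**Lower bound.** Put
$$
\rho=\sqrt\eta/g,\qquad\sigma=\sqrt\eta/a,\qquad\tau=\rho\sigma=\kappa^{-1/p}.
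$$
Both $\rho$ and $\sigma$ are less than $1/6$. Let $N$ be the lower shift matrix of order $p+1$, and take
$$
W=(I-\rho N)^{-1}\otimes I_r,\qquad L=\operatorname{diag}(1,\tau^{-1},\dots,\tau^{-p})\otimes I_r,\qquad X=L^{-1}.
$$
Below, $\|\cdot\|$ is either the spectral or the Frobenius norm.

The block $(i,j)$ of $LWX$ is $\sigma^{j-i}I_r$ for $i\ge j$ and zero otherwise. Using the same expression above the diagonal produces a matrix of rank $r$. Summing over block diagonals, we obtain
$$
\operatorname{opt}_r\le\frac\sigma{1-\sigma}\|I_m\|,\qquad\|W\|\le\frac1{1-\rho}\|I_m\|.
$$

Let $W'$ be an $(a,g)$-approximation. Put $D=W-W'$, $\widehat D=LDX$ and $\widetilde D=SDS^{-1}$, where $S=\operatorname{diag}(1,\rho^{-1},\dots,\rho^{-p})\otimes I_r$. Their blocks satisfy
$$
\widetilde D_{ij}=\rho^{j-i}D_{ij}=\sigma^{i-j}\widehat D_{ij}.
$$
We use the first expression for $j>i$ and the second for $j\le i$. The norm of a single block diagonal never exceeds that of the whole matrix, so
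$$
\|\widetilde D\|\le\frac\rho{1-\rho}\|D\|+\frac1{1-\sigma}\|\widehat D\|
\le\left(\frac{g\rho}{(1-\rho)^2}+\frac{a\sigma}{(1-\sigma)^2}\right)\|I_m\|
\le3\sqrt\eta\,\|I_m\|.
$$

On the other hand, $\widetilde D=SWS^{-1}-SW'S^{-1}$, and all singular values of $SWS^{-1}=(I-N)^{-1}\otimes I_r$ are at least $1/2$. In the spectral norm, $\|\widetilde D\|_2\le3\sqrt\eta<1/2$, so $W'$ is invertible. In the Frobenius norm, the Eckart–Young–Mirsky theorem gives
$$
\tfrac14\bigl(m-\operatorname{rank}(W')\bigr)\le\|\widetilde D\|_F^2\le9\eta m.
$$
This proves both assertions. ∎

## E Examples

**Example E.1 (Weights without Kronecker structure).** Consider the entrywise objective $\|\Omega\circ(W-W')\|_F$, another case of the general problem in [2]. Let $\Omega$ have diagonal entries $\kappa$ and all other entries $1$. Take $r=1$, $W=I_m$ and $m=\lfloor\kappa^2/(4a^2)\rfloor\ge2$.

The all-ones matrix has rank one and error less than $m$. Any $W'$ with error ratio $a$ therefore satisfies
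$$
|m-\operatorname{tr}W'|\le\sqrt m\cdot\frac{am}\kappa\le\frac m2.
$$
If its Frobenius growth is at most $g$, then $\|W'\|_F\le(1+g)\sqrt m$. The standard trace bound for the rank gives
$$
\operatorname{rank}(W')\ge\frac{(\operatorname{tr}W')^2}{\|W'\|_F^2}\ge\frac m{4(1+g)^2}.
$$
For fixed $a$ and $g$, the rank is $\Omega(\kappa^2)$. The logarithmic upper bounds of this paper thus do not extend to arbitrary weights.
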